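\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dtv}{d_{TV}}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\List}{\mathrm{List}}
\newcommand{\View}{\mathrm{View}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\Bin}{\mathbf{Bin}}

\title{List Decoding and the Sample Complexity of Distribution-Specific Learning in the Robust Shuffle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the sample complexity of learning nearly uncorrelated concepts under a fixed distribution in the one-round robust shuffle model. These are the classes that witness hardness for statistical queries. Their sample complexity is polynomially related to a list-decoding parameter, up to logarithmic factors and a constant-factor change in the fraction of honest users.

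This parameter is usually small. After a small random perturbation, \emph{every} finite class $C$ over a domain $X$ can be learned from $\poly(\log|C|,\log|X|)$ examples, under all distributions without heavy points. In particular, the robust shuffle model can be exponentially stronger than pan-privacy. We also give an efficient separation: lines over $\F_q$ can be learned from a number of uniform examples that does not depend on $q$, whereas pan-private learners need $\Omega(\sqrt q)$.
\end{abstract}

\section{Introduction}

In the shuffle model of differential privacy~\cite{Bittau,Erlingsson,CSUZZ}, users send messages to an untrusted analyzer through a channel that hides who sent what. A one-round protocol is $\gamma$-\emph{robust} if it stays private whenever a $\gamma$ fraction of the users participate honestly~\cite{BCJM}. A basic question is what can be learned in this model. A trusted curator can learn any finite class $C$ from $O(\log|C|)$ examples, while local protocols are limited to what can be learned from statistical queries~\cite{KLNRS,Kearns}. Without robustness, one shuffle is as powerful as a curator~\cite{BEGI}.

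With robustness, the known lower bounds point toward statistical queries. Balcer, Cheu, Joseph, and Mao~\cite{BCJM} turned robust protocols into pan-private algorithms. Cheu and Ullman~\cite{CU} showed that families of nearly uncorrelated distributions are hard for pan-privacy, and deduced that agnostic learning of $d$-bit parities takes $\Omega(2^{d/2})$ examples. Nissim and Yan~\cite{NY}, whose work is our starting point, obtained this bound for realizable, distribution-free learning.

These reductions give a constant fraction of the users dummy inputs. In~\cite{NY}, for example, the hard distribution puts constant mass on a single point. A learner that is promised uniformly distributed examples need not work on such padded data. The reductions therefore leave open whether the limits of statistical queries belong to the model itself, or only to tasks that tolerate padding.

\paragraph{Our results.}
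We show that the robust shuffle model can go far beyond statistical queries, and we identify the parameter that governs when it does.

Give each concept a \emph{test}, consisting of a few statistical queries and their acceptable answers. Now suppose that only a $\gamma$ fraction of the data is known, and list the concepts whose tests can be passed by some completion of the data. The \emph{list-decoding dimension} $\LD_\gamma$ is the least $L$ for which tests with $L$ queries and tolerance $1/L$ make every such list have length at most $L$ (Definition~\ref{def:LD}).

\medskip
\noindent{\bf Theorems~\ref{thm:lower} and~\ref{thm:upper}} (informal). {\em Fix $\gamma\le1/3$, and let the concepts in $C$ be nearly uncorrelated under a distribution $D$ on $X$. Up to logarithmic factors, including $\log|X|$ and $\log|C|$, the sample complexity $n$ of learning $C$ under $D$ in the $\gamma$-robust shuffle model satisfies
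\[
\LD_{2\gamma}^{\,1/2}\ \lesssim\ n\ \lesssim\ \LD_\gamma^{\,6}.
\]}

The same characterization holds for distinguishing a family of nearly uncorrelated distributions from a reference distribution. Such families underlie the standard lower bounds for statistical queries~\cite{BFJKMR,FGRVX}. For statistical queries and pan-privacy, every large family of this kind is hard. In the robust shuffle model, hardness disappears after a small perturbation.

\medskip
\noindent{\bf Theorem~\ref{thm:perturb}} (informal). {\em Take any finite Boolean class $C$ over $X$, and flip each entry of its truth table independently with probability $\rho$. With high probability, the resulting class is learnable in the robust shuffle model from $\poly(\log|C|,\log|X|,1/\rho)$ examples, under every distribution without heavy points.}
\medskip

The flips define a new class, which the learner knows. They are not label noise. Taking $\rho=1/2$ shows that almost every class is learnable. Flipping one percent of the truth table of the parities gives a class that robust shuffle protocols learn from $\poly(d)$ uniform examples, while pan-private algorithms need $\Omega(2^{d/2})$. Thus the padding in~\cite{BCJM,CU,NY} cannot be removed from the reduction to pan-privacy.

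These learners use a very large amount of communication. For an explicit class we obtain an efficient one.

\medskip
\noindent{\bf Theorem~\ref{thm:poly}} (informal). {\em Polynomials of degree less than $K$ over $\F_q$ are learnable in the robust shuffle model from $O(K^3)$ uniform examples, in time $\poly(K,\log q)$. Pan-private learners need $\Omega(\sqrt q)$ examples already for $K=2$.}
\medskip

Our general learner runs the tests of all concepts at once. Each test is run so that it reveals nothing if the honest users' data already rules out passing it. Privacy is then spent only on the concepts in one list. For the converse, we extract a test for each concept from an arbitrary protocol. We show that any partial data compatible with a concept's test can serve as padding for that concept.

The upper bound holds for all classes. The converse needs small correlations, and we do not obtain a characterization for arbitrary classes.

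\paragraph{Other related work.}
Balcer and Cheu~\cite{BC} separated the shuffle and local models by means of histograms, but pan-private algorithms achieve the same separation~\cite{BCJM}. We know of no published example in which robust shuffle protocols need exponentially fewer samples than pan-private algorithms. Chen, Ghazi, Kumar, and Manurangsi~\cite{CGKM} proved lower bounds that assume few messages instead of robustness. Beimel, Haitner, Nissim, and Stemmer~\cite{BHNS} showed that two rounds and an honest majority suffice to emulate a curator. Their nested common element problem also shows that feasibility in one round can depend sharply on $\gamma$.

Section~\ref{sec:queries} is a form of the hybrid argument of~\cite{CU}. Our protocols are built on the secure summation of Ishai, Kushilevitz, Ostrovsky, and Sahai~\cite{IKOS}. Computing an OR by adding random values, and encoding information in the rank of a sum of random matrices, are known devices; see~\cite{BCJM,HIKR}. Our parameter is named after list decoding from erasures~\cite{Guruswami}.

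\section{Preliminaries}

All data domains are finite. We assume throughout that $0<\varepsilon\le1$ and $\delta\le1/100$.

\subsection{Differential privacy, pan-privacy, and the shuffle model}

Two distributions are $(\varepsilon,\delta)$-\emph{close} if the probability of any event under either one is at most $e^\varepsilon$ times its probability under the other, plus $\delta$. A randomized function on $Z^n$ is $(\varepsilon,\delta)$-\emph{differentially private} if inputs differing in one entry give $(\varepsilon,\delta)$-close outputs~\cite{DMNS}. An online algorithm is $(\varepsilon,\delta)$-\emph{pan-private} if, for each $i$, its state after $i$ inputs and its final output are jointly $(\varepsilon,\delta)$-differentially private~\cite{DNPRY}.

In a one-round shuffle protocol $M$, user $i$ applies a randomizer $R_i$ to its input and obtains a multiset of messages. For $H\subseteq[n]$, let $\View_H$ be the union of the multisets of the users in $H$. The analyzer computes the output from $\View_{[n]}$.

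\begin{definition}[robust shuffle model~\cite{BCJM,NY}]
A one-round shuffle protocol is $(\varepsilon,\delta,\gamma)$-\emph{robust} if $\View_H$ is $(\varepsilon,\delta)$-differentially private for every $H$ with $|H|\ge\gamma n$.
\end{definition}

Our lower bound also allows public randomness, which is then part of every view. Our protocols use none.

\subsection{Private learning}

For a concept $c:X\to Y$ and a distribution $D$ on $X$, let $P_{D,c}$ be the distribution of $(x,c(x))$ for $x\sim D$. Here $Z=X\times Y$, and $Y=\{\pm1\}$ unless stated otherwise.

\begin{definition}[distribution-specific learning]
An algorithm $(\alpha,\beta)$-\emph{learns} $C$ under $D$ if, for every $c\in C$, given $n$ independent examples from $P_{D,c}$, it outputs with probability at least $1-\beta$ a hypothesis $h$ with $\Pr_{x\sim D}[h(x)\ne c(x)]\le\alpha$.
\end{definition}

An algorithm \emph{distinguishes} a family $\mathcal P$ of distributions from a distribution $U$ if it accepts $P^n$ with probability at least $3/4$ for every $P\in\mathcal P$, and accepts $U^n$ with probability at most $1/4$.

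\begin{definition}[correlation~\cite{BFJKMR,FGRVX}]
For $P,P'$ supported within the support of $U$, let
\[
\chi(P,P')=\E_{z\sim U}\left[\left(\frac{P(z)}{U(z)}-1\right)\left(\frac{P'(z)}{U(z)}-1\right)\right].
\]
A finite family $\mathcal P$ is $(\kappa,\sigma)$-\emph{correlated} relative to $U$ if $\chi(P,P)\le\kappa$ for all its members, and $|\chi(P,P')|\le\sigma$ for all pairs of distinct members.
\end{definition}

If $U$ draws $x\sim D$ and an independent uniform label, then $\chi(P_{D,c},P_{D,c'})=\E_D[c(x)c'(x)]$.

\subsection{Tests and list decoding}

A \emph{query} is a function $\phi:Z\to[0,1]$. We write $\phi(P)=\E_{z\sim P}[\phi(z)]$, also when $\phi$ is a tuple of queries. For a distribution $\Phi$ over queries, let
\[
\|P-Q\|_\Phi=\E_{\phi\sim\Phi}|\phi(P)-\phi(Q)|.
\]

A \emph{test of size $s$} is a pair $(\phi,\Gamma)$, where $\phi:Z\to[0,1]^s$ and $\Gamma\subseteq[0,1]^s$ is nonempty, closed and convex. A distribution $P$ \emph{passes with slack $\tau$} if $\phi(P)$ is within $\ell_\infty$ distance $\tau$ of $\Gamma$. It \emph{passes} if this holds with $\tau=0$. Given tests $(T_v)_{v\in V}$ and a distribution $W$ on $Z$, define
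\[
\List_{\gamma,\tau}(W)=\{v:\ \gamma W+(1-\gamma)P'\text{ passes $T_v$ with slack $\tau$ for some distribution }P'\}.
\]

\begin{definition}[list-decoding dimension]\label{def:LD}
For a finite family $\mathcal P=(P_v)_{v\in V}$, let $\LD_\gamma(\mathcal P)$ be the least positive integer $L$ for which there are tests $(T_v)_{v\in V}$ of size at most $L$ such that
\begin{enumerate}
\item $P_v$ passes $T_v$ for every $v$, and
\item $|\List_{\gamma,1/L}(W)|\le L$ for every distribution $W$ on $Z$.
\end{enumerate}
We write $\LD_\gamma(C,D)$ when $\mathcal P=(P_{D,c})_{c\in C}$.
\end{definition}

Different concepts may use different queries, so the total number of queries can be much larger than $L$.

\subsection{Secure summation and binomial noise}

We say that $\View_H$ \emph{reveals only} a quantity $I$, with error $\zeta$, if there is a randomized map $\mathrm{Sim}_H$ such that $\dtv(\View_H,\mathrm{Sim}_H(I))\le\zeta$ on all inputs. If $I$ is $(\varepsilon,\delta)$-differentially private, then $\View_H$ is $(\varepsilon,\delta+4\zeta)$-differentially private. We run protocols in parallel by tagging their messages, and their errors then add.

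\begin{fact}[secure summation~\cite{IKOS,BBGN}]\label{fact:sum}
For every $\zeta>0$ there is a one-round shuffle protocol with inputs $a_i\in\F_2^t$ in which the analyzer recovers $\sum_i a_i$, and each $\View_H$ reveals only $\sum_{i\in H}a_i$, with error $\zeta$. It runs in time $\poly(n,t,\log(1/\zeta))$.
\end{fact}

\begin{fact}[binomial mechanism~\cite{DKMMN}]\label{fact:bin}
There is a constant $c_0$ with the following property. Suppose that an integer vector changes by at most $m$ in $\ell_1$ norm between neighboring inputs. Adding independent $\Bin(h,1/2)$ noise to its coordinates is $(\varepsilon,\delta)$-differentially private if $h\ge c_0m^2\log(2m/\delta)/\varepsilon^2$.
\end{fact}

The case $m=1$ is in~\cite{DKMMN}. The general case follows by chaining $m$ unit steps, each with parameters $(\varepsilon/m,\delta/(3m))$.

\section{A lower bound in terms of the list-decoding dimension}

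\subsection{From private protocols to statistical queries}\label{sec:queries}

\begin{proposition}\label{prop:channel}
Let $(\mu_z)_{z\in Z}$ be pairwise $(\varepsilon,\delta)$-close, and write $\mu_P=\sum_zP(z)\mu_z$. There is a distribution $\Phi$ over queries such that $\dtv(\mu_P,\mu_Q)\le2\|P-Q\|_\Phi+2\delta$ for all $P,Q$.
\end{proposition}

\begin{proof}
Let $\mu$ be the average of the $\mu_z$, and let $w_z=d\mu_z/d\mu$. Each $\mu_z$ is $(\varepsilon,\delta)$-close to $\mu$. Hence $\int(w_z-e^\varepsilon)_+d\mu\le\delta$ and $\int(e^{-\varepsilon}-w_z)_+d\mu\le\delta$. Clipping $w_z$ to $[e^{-\varepsilon},e^\varepsilon]$ therefore changes it by at most $2\delta$ in $L^1(\mu)$.

Write the clipped value at an outcome $o$ as $e^{-\varepsilon}+2\sinh(\varepsilon)\phi_o(z)$. Then $\phi_o$ is a query, and
\[
\dtv(\mu_P,\mu_Q)\le\sinh(\varepsilon)\,\E_{o\sim\mu}|\phi_o(P)-\phi_o(Q)|+2\delta.
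\]
Let $\Phi$ be the distribution of $\phi_o$, and use $\sinh\varepsilon\le2$.
\end{proof}

\begin{proposition}[padding]\label{prop:pad}
Let $M$ be $(\varepsilon,\delta,\gamma)$-robust. For each $A\subsetneq[n]$ with $|A|\ge\gamma n$ and each distribution $W$, there is a distribution $\Phi_{A,W}$ over queries with the following property. Suppose that the inputs are independent, those in $A$ have distribution $W$, and the others have arbitrary distributions. Switching any set of users outside $A$ from distribution $P$ to distribution $Q$ changes the output by at most
\[
2n\|P-Q\|_{\Phi_{A,W}}+2n\delta
\]
in total variation distance.
\end{proposition}

\begin{proof}
For $i\notin A$, let $\mu^i_z$ be the distribution of $\View_{A\cup\{i\}}$ when user $i$ holds $z$ and the users in $A$ draw from $W$. By robustness, Proposition~\ref{prop:channel} applies and gives a distribution $\Phi_i$. Adding the messages of the remaining users is post-processing. So switching user $i$ costs at most $2\|P-Q\|_{\Phi_i}+2\delta$, whatever the distributions of the remaining users. Let $\Phi_{A,W}$ be the uniform mixture of the $\Phi_i$, and switch the users one at a time.
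\end{proof}

For pan-private algorithms no padding is needed. We record this for use in Section~\ref{sec:beyond}.

\begin{proposition}[following~\cite{CU}]\label{prop:pan}
For every $(\varepsilon,\delta)$-pan-private $M$ and every $U$, there is a distribution $\Phi$ over queries such that $\dtv(M(P^n),M(U^n))\le2n\|P-U\|_\Phi+2n\delta$ for all $P$.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:channel} to the state reached after $i-1$ draws from $U$ followed by the input $z$, obtaining $\Phi_i$. The outputs on $U^{i-1}\times P^{n-i+1}$ and on $U^i\times P^{n-i}$ are obtained from the state at time $i$ by the same post-processing. Sum over $i$, and let $\Phi$ be the uniform mixture of the $\Phi_i$.
\end{proof}

A small number of queries suffices to control $\|\cdot\|_\Phi$ on all pairs of distributions.

\begin{proposition}\label{prop:sparse}
For every $\Phi$ and $\tau>0$ there are $s=\lceil32\ln(2|Z|)/\tau^2\rceil$ queries $\phi_1,\dots,\phi_s$ such that $\|P-Q\|_\Phi\le\max_j|\phi_j(P)-\phi_j(Q)|+\tau$ for all $P,Q$.
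\end{proposition}

\begin{proof}
Draw the $\phi_j$ independently from $\Phi$, and let $r_1,\dots,r_s$ be independent uniform signs. Symmetrization, contraction and Massart's lemma (see~\cite[Chapter~26]{SSBD}) give
\begin{align*}
\E\sup_{P,Q}\Big(\|P-Q\|_\Phi-\frac1s\sum_j|\phi_j(P)-\phi_j(Q)|\Big)
&\le2\,\E\sup_{P,Q}\frac1s\sum_jr_j\big(\phi_j(P)-\phi_j(Q)\big)\\
&\le4\,\E\max_{z\in Z}\Big|\frac1s\sum_jr_j\phi_j(z)\Big|
\le4\sqrt{\frac{2\ln(2|Z|)}s}\le\tau.
\end{align*}
Some choice of the queries does at least as well as the expectation.
\end{proof}

\subsection{From statistical queries to short lists}

Fix constants $\gamma\in(0,1/2)$ and $\lambda$ with $\gamma/(1-\gamma)<\lambda<1$. For example, one may take $\lambda=2\gamma$. Since $\lambda(1-\gamma)>\gamma$, Chebyshev's inequality gives a constant $n_0=n_0(\gamma,\lambda)$ such that
\begin{equation}\label{eq:tail}
\Pr\big[\Bin(n-\lceil\gamma n\rceil,\lambda)<\gamma n\big]\le0.06\qquad\text{for all }n\ge n_0.
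\end{equation}

The next proposition is the main step of the lower bound. It says that the pan-private bound of Proposition~\ref{prop:pan} holds for a robust protocol \emph{within each list}.

\begin{proposition}\label{prop:tests}
Let $M$ be $(\varepsilon,\delta,\gamma)$-robust, with $n\ge n_0$ and $\delta\le1/(100n)$. Fix a distribution $U$, and let $\tau=1/(64n)$. One can assign
\begin{itemize}
\item to each distribution $P$, a test $T_P$ of size $O(n^2\log(2|Z|))$ that $P$ passes, and
\item to each distribution $W$, a distribution $\Psi_W$ over queries,
\end{itemize}
so that the following holds. If some $Q=\lambda W+(1-\lambda)P'$ passes $T_P$ with slack $\tau$, then
\[
\dtv(M(P^n),M(U^n))\le\frac14+4n\|P-U\|_{\Psi_W}.
\]
\end{proposition}

\begin{proof}
Let $A$ consist of the first $\lceil\gamma n\rceil$ users. Apply Proposition~\ref{prop:sparse} to $\Phi_{A,P}$ and to $\Phi_{A,U}$. Let $\phi$ be the tuple of all the resulting queries, and set $T_P=(\phi,\{\phi(P)\})$. If $Q$ passes $T_P$ with slack $\tau$, then
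\begin{equation}\label{eq:close}
\|P-Q\|_{\Phi_{A,P}}\le2\tau\qquad\text{and}\qquad\|P-Q\|_{\Phi_{A,U}}\le2\tau.
\end{equation}
Write $[P_1,P_2]$ for the output distribution of $M$ when the users in $A$ draw from $P_1$ and the others draw from $P_2$. We move from $[P,P]$ to $[U,U]$ in three steps, each with a different padding:
\[
[P,P]\ \longrightarrow\ [P,Q]\ \longrightarrow\ [U,Q]\ \longrightarrow\ [U,U].
\]

In the first step, the padding is the set $A$ with distribution $P$. Proposition~\ref{prop:pad} and~\eqref{eq:close} give
\[
\dtv([P,P],[P,Q])\le4n\tau+2n\delta.
\]

In the second step, the padding comes from inside $Q$. Generate the inputs outside $A$ by placing each such user in a set $S$ independently with probability $\lambda$. Users in $S$ draw from $W$, and the rest draw from $P'$. If $|S|\ge\gamma n$, then Proposition~\ref{prop:pad} with $\Phi_{S,W}$ bounds the cost of switching $A$ from $P$ to $U$. Let $\Phi'_W$ be the mixture of the $\Phi_{S,W}$ over $S$, conditioned on $|S|\ge\gamma n$. This mixture depends on neither $P$ nor $P'$. By~\eqref{eq:tail},
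\[
\dtv([P,Q],[U,Q])\le2n\|P-U\|_{\Phi'_W}+2n\delta+0.06.
\]

In the third step, the padding is $A$ with distribution $U$. By~\eqref{eq:close} and the triangle inequality,
\[
\dtv([U,Q],[U,U])\le4n\tau+2n\|P-U\|_{\Phi_{A,U}}+2n\delta.
\]

Let $\Psi_W$ be the equal mixture of $\Phi'_W$ and $\Phi_{A,U}$. Adding the three bounds proves the claim, because $8n\tau+6n\delta+0.06\le1/4$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $M$ be $(\varepsilon,\delta,\gamma)$-robust, with $n\ge n_0$ and $\delta\le1/(100n)$.
\begin{enumerate}
\item If $\mathcal P$ is $(\kappa,\sigma)$-correlated relative to $U$, and $M$ distinguishes $\mathcal P$ from $U$, then
\[
n=\Omega\left(\min\left\{\frac1{\sqrt\sigma},\ \sqrt{\frac{\LD_\lambda(\mathcal P)}{\kappa+\log(2|Z|)}}\right\}\right).
\]
\item If $|\E_D[c(x)c'(x)]|\le\sigma$ for all distinct $c,c'\in C$, and $M$ $(1/5,1/4)$-learns $C$ under $D$, then
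\[
n=\Omega\left(\min\left\{\frac1{\sqrt\sigma},\ \sqrt{\frac{\LD_\lambda(C,D)}{\log(2|X|)}}\right\}\right).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\sigma\le1/(512n^2)$, as otherwise both bounds hold. Call $P$ \emph{separated} if $\dtv(M(P^n),M(U^n))\ge1/2$. In part 1, every member of $\mathcal P$ is separated.

In part 2, let $\mathcal P=(P_{D,c})_{c\in C}$, and let $U$ be $D$ with uniform labels, so that $\kappa=1$. Distinct concepts disagree with probability more than $2/5$. Hence the events ``the output has error at most $1/5$ with respect to $c$'' are disjoint. At most three of them have probability above $1/4$ on $U^n$, so all but at most three members of $\mathcal P$ are separated.

In both cases, use the tests of Proposition~\ref{prop:tests}. Fix $W$, and let $P_1,\dots,P_m$ be the separated members of $\List_{\lambda,\tau}(W)$, with $m\ge1$. Each satisfies $\|P_j-U\|_{\Psi_W}\ge1/(16n)$. The Gram matrix of the functions $P_j/U-1$ in $L^2(U)$ has operator norm at most $\kappa+m\sigma$. Every query $\phi$ has norm at most $1$ in $L^2(U)$, and so
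\[
\sum_{j=1}^m(\phi(P_j)-\phi(U))^2\le\kappa+m\sigma.
\]
Averaging over $\phi\sim\Psi_W$ and applying Jensen's inequality gives $m/(256n^2)\le\kappa+m\sigma$. Therefore $m\le512\kappa n^2$.

We have found tests of size $O(n^2\log(2|Z|))$ whose lists, at slack $1/(64n)$, have length at most $512\kappa n^2+3$. Reducing the slack only shortens the lists. Thus $\LD_\lambda(\mathcal P)=O(n^2(\kappa+\log(2|Z|)))$.
\end{proof}

\paragraph{An example of large dimension.}
Let $C$ consist of $m$ distinct characters of $\F_2^d$, let $D$ be uniform, and fix tests witnessing $\LD_\lambda(C,D)=L$. Choose $k$ with $L^3\le2^k<2L^3$, and a uniformly random affine map $\pi:\F_2^k\to\F_2^d$. Let $W_{\pi,c}$ be the distribution of $(\pi(u),c(\pi(u)))$ for uniform $u$.

The points $\pi(u)$ are uniform and pairwise independent. By Chebyshev's inequality, $W_{\pi,c}$ passes the test of $c$ with slack $1/L$, except with probability $L^3/(4\cdot2^k)\le1/4$. So for some $\pi$, at least $3m/4$ concepts $c$ lie in the list of $W_{\pi,c}$. This distribution is determined by the affine function $c\circ\pi$, for which there are at most $2^{k+1}<4L^3$ choices. Hence $3m/4\le4L^4$, and $L\ge m^{1/4}/2$. The argument depends on the fact that many parities agree \emph{exactly} on a subspace.

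\subsection{Tightness of the lower bound}

We now turn any system of tests with short lists into a protocol. We first compute sums of subspaces, and from these we build a sum that is revealed only if it can still reach a given target.

\begin{proposition}\label{prop:span}
Let $\F$ be a finite field of characteristic two, and let user $i$ hold a subspace $V_i\subseteq\F^t$. For every $\zeta>0$ there is a one-round shuffle protocol in which the analyzer recovers $\sum_iV_i$ except with probability $\zeta$, and each $\View_H$ reveals only $\sum_{i\in H}V_i$, with error $\zeta$. It runs in time $\poly(n,t,\log|\F|,\log(1/\zeta))$.
\end{proposition}

\begin{proof}
Each user draws $t+\lceil\log_2(1/\zeta)\rceil$ independent uniform vectors from its subspace, and the users add these tuples by Fact~\ref{fact:sum}. The sum over $H$ is a tuple of independent uniform vectors from $\sum_{i\in H}V_i$. By a union bound over hyperplanes, they span this space except with probability $\zeta$.
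\end{proof}

For $t=1$, this protocol computes the OR of the users' bits.

\begin{proposition}[gated sum]\label{prop:gate}
Let $G\subset\mathbb Z^s$ be finite, and let $\Gamma\subset\mathbb R^s$ be nonempty, compact and convex. Suppose that user $i$ holds $u_i\in G$. Write $u_H=\sum_{i\in H}u_i$, and
\[
I_H=\begin{cases}
u_H&\text{if }\big(u_H+(n-|H|)\conv(G)\big)\cap\Gamma\ne\emptyset,\\
\bot&\text{otherwise.}
\end{cases}
\]
For every $\zeta>0$ there is a one-round shuffle protocol that decides whether $u_{[n]}\in\Gamma$ except with probability $\zeta$, and in which each $\View_H$ reveals only $I_H$, with error $\zeta$.
\end{proposition}

\begin{proof}
Call $(h,u)$ \emph{blocked} if $h\le n$, the vector $u$ is a sum of $h$ elements of $G$, and $u+(n-h)\conv(G)$ is disjoint from $\Gamma$. Disjoint compact convex sets are strictly separated by a vector, which can be taken to be integral after perturbing and scaling it. For each of the finitely many blocked pairs, choose $a\in\mathbb Z^s$ with
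\[
\langle a,u\rangle+(n-h)m_a>\max_{w\in\Gamma}\langle a,w\rangle,
\qquad\text{where }m_a=\min_{g\in G}\langle a,g\rangle.
\]
Let $\mathcal A$ be the set of chosen vectors. For $a\in\mathcal A$, define a load function and a capacity by
\[
f_a(g)=\langle a,g\rangle-m_a,
\qquad
b_a=\max_{w\in\Gamma}\langle a,w\rangle-nm_a.
\]
The loads are nonnegative integers on $G$. We use three properties:
\begin{enumerate}
\item[(i)] If $u_{[n]}\in\Gamma$, then $\sum_if_a(u_i)\le b_a$ for all $a$.
\item[(ii)] If $I_H=\bot$, then $\sum_{i\in H}f_a(u_i)>b_a$ for some $a$.
\item[(iii)] The total loads $\sum_{i\in H}f_a(u_i)$ are determined by $u_H$ and $|H|$.
\end{enumerate}

The protocol is as follows. For each $a$, user $i$ creates $f_a(u_i)$ \emph{tokens} $(a,r)$, with independent uniform identifiers $r\in[R]$. Take $R$ so large that all identifiers of all users are distinct except with probability $\zeta/2$. Call a set $T\subseteq\mathcal A\times[R]$ \emph{admissible} if, for every $a$, it has at most $b_a$ elements of type $a$. A user \emph{objects} to $T$ if it has a token outside $T$. For every admissible $T$, the users compute the OR of their objections by Proposition~\ref{prop:span}, with total error $\zeta/2$. The analyzer accepts if some admissible set receives no objection.

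If $u_{[n]}\in\Gamma$, then by (i) the set of all tokens is admissible, and nobody objects to it. If $I_H=\bot$ and the identifiers are distinct, then by (ii) every admissible set receives an objection from $H$. Taking $H=[n]$ completes the proof of correctness.

The view $\View_H$ reveals only the ORs of the objections from $H$. If $I_H=\bot$, the simulator sets all of them to $1$. Otherwise, it computes the total loads by (iii), draws that many tokens of each type, and evaluates the ORs from these tokens. This is possible because the ORs do not depend on who holds which token.
\end{proof}

Algorithm~\ref{alg:tests} applies a gated sum to every test.

\begin{algorithm}[ht]
\LinesNumbered
\caption{RunTests, a robust shuffle protocol for a system of tests\label{alg:tests}}
\KwIn{User $i$ holds $z_i\in Z$. The tests $T_v=(\phi_v,\Gamma_v)$, $v\in V$, and the slack $\tau$ are public.}
Let $N=\lceil4/\tau\rceil$, and let $\Gamma'_v$ be the closed $\ell_\infty$ neighborhood of $\Gamma_v$ of radius $\tau/2$.

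\For{$v\in V$, in parallel}{
Each user $i$ computes $u_{i,v}=\lfloor N\phi_v(z_i)\rfloor+\xi_{i,v}$, where $\xi_{i,v}$ is a vector of fresh uniform bits.

The users run Proposition~\ref{prop:gate} with error $\min\{\beta,\delta\}/(8|V|)$. The set $G_v$ consists of all possible values of $u_{i,v}$, over all $z_i\in Z$, and the target is $nN\,\Gamma'_v$.
}
\Return{the set of $v$ whose gated sum accepts}
\end{algorithm}

\begin{proposition}\label{prop:run}
Let $\gamma,\tau\in(0,1]$. Suppose that the tests have size at most $s$, and that $|\List_{\gamma,\tau}(W)|\le L$ for every $W$. There is an absolute constant $c_1$ such that, whenever
\[
n\ge c_1\left(\frac{L^2s^2}{\gamma\varepsilon^2\tau^2}\log\frac{Ls}{\tau\delta}+\frac1{\tau^2}\log\frac{4s|V|}\beta\right),
\]
RunTests is $(\varepsilon,\delta,\gamma)$-robust. Moreover, for every $P$, on input $P^n$ it returns with probability at least $1-\beta$ a set that contains every test passed by $P$, and only tests passed by $P$ with slack $\tau$.
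\end{proposition}

\begin{proof}
Note that $\|u_{i,v}/N-\phi_v(z_i)\|_\infty\le\tau/4$ always holds. By Hoeffding's inequality, all empirical means of the queries are within $\tau/4$ of their expectations except with probability $\beta/2$. In that event, $\sum_iu_{i,v}/(nN)$ is within $\tau/2$ of $\phi_v(P)$ for every $v$. This proves accuracy.

For privacy, fix $H$ of size $h\ge\gamma n$, and let $W$ be the empirical distribution of its inputs. The view reveals only $(I_{H,v})_{v\in V}$, with error $\delta/8$.

Suppose that $I_{H,v}\ne\bot$. Every point of $\conv(G_v)/N$ is within $\tau/4$ of $\phi_v(P')$ for some distribution $P'$. Hence some mixture
\[
\frac hnW+\Big(1-\frac hn\Big)P'
\]
passes $T_v$ with slack $3\tau/4$. Since $h/n\ge\gamma$, it follows that $v\in\List_{\gamma,\tau}(W)$. Thus $I_{H,v}=\bot$ for every $v$ outside this list, whatever the noise.

Now take two neighboring datasets, and let $\mathcal L$ be the union of their two lists. On both datasets, $(I_{H,v})_{v\in V}$ is the same function of the sums $\big(\sum_{i\in H}u_{i,v}\big)_{v\in\mathcal L}$. These sums have at most $2Ls$ coordinates. Each coordinate carries independent $\Bin(h,1/2)$ noise, and its noiseless part changes by at most $N$. Fact~\ref{fact:bin} with $m=2LsN$ shows that their two distributions are $(\varepsilon,\delta/2)$-close. The two views are therefore $(\varepsilon,\delta)$-close.
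\end{proof}

\begin{theorem}\label{thm:upper}
Let $\gamma\in(0,1]$.
\begin{enumerate}
\item Let $C$ be any finite class, let $D$ be any distribution, and put $L=\max\{\LD_\gamma(C,D),1/\alpha\}$. There is an $(\varepsilon,\delta,\gamma)$-robust protocol that $(\alpha,\beta)$-learns $C$ under $D$ with
\[
n=O\left(\frac{L^6}{\gamma\varepsilon^2}\log\frac L\delta+L^2\log\frac{L|C|}\beta\right).
\]
\item Suppose that every member of $\mathcal P$ has total variation distance more than $\alpha$ from $U$. Then the same bound, with $\mathcal P$ in place of $C$ and $\beta=1/4$, suffices to distinguish $\mathcal P$ from $U$.
\end{enumerate}
\end{theorem}

\begin{proof}
Start from tests that witness the dimension. Adding constraints and reducing the slack do not lengthen their lists.

For part 1, add to the test of $c$ the query $\mathbf 1[y\ne c(x)]$, with required value $0$. Apply Proposition~\ref{prop:run} with $\tau=1/L$, and output any accepted concept. With probability at least $1-\beta$, the target is accepted and every accepted concept has error at most $\tau\le\alpha$.

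For part 2, choose an event $E_v$ with $|P_v(E_v)-U(E_v)|>\alpha$. Add its indicator to $T_v$, with required value $P_v(E_v)$. Then $U$ passes no test with slack $1/L$. Accept if RunTests returns a nonempty set.
\end{proof}

\begin{corollary}
Let $(C_d,D_d)$ be a sequence of learning problems with $\log|X_d|,\log|C_d|\le\poly(d)$, in which distinct concepts have correlation at most $d^{-\omega(1)}$ in absolute value. Take $\varepsilon=1$, $\delta=1/(100n)$, $\alpha=1/5$ and $\beta=1/4$. The following are equivalent.
\begin{enumerate}
\item For every constant $\gamma\in(0,1)$, there is a $\gamma$-robust learner with $d\le n\le\poly(d)$.
\item For every constant $\gamma\in(0,1)$, we have $\LD_\gamma(C_d,D_d)\le\poly(d)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Given the first statement, bound $\LD_\lambda$ by Theorem~\ref{thm:lower} with $\gamma=\lambda/3$. The converse follows from Theorem~\ref{thm:upper}, whose protocol works for every $n$ above the stated bound.
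\end{proof}

\section{Learning beyond statistical queries}\label{sec:beyond}

\subsection{From random perturbations to short lists}

Call a class $K$-\emph{dispersed} if any $K$ labeled examples with distinct points are consistent with fewer than $K$ concepts. Call a distribution $\theta$-\emph{diffuse} if no point has probability above $\theta$.

\begin{proposition}\label{prop:dispersed}
Let $C$ be $K$-dispersed, and put $\theta=\gamma/(10K)$. A single $(\varepsilon,\delta,\gamma)$-robust protocol $(\alpha,\beta)$-learns $C$ under all $\theta$-diffuse distributions, with
\[
n=\poly\big(K,\log|X|,\log|C|,1/\gamma,1/\varepsilon,1/\alpha,\log(1/(\beta\delta))\big).
\]
\end{proposition}

\begin{proof}
Assume that a $\theta$-diffuse distribution exists, as otherwise there is nothing to prove. Let $t=\lceil4\ln(2|X|)/\theta^2\rceil$. By Hoeffding's inequality, there are vectors $e(x)\in\{\pm1\}^t$ with $|\langle e(x),e(x')\rangle|\le\theta t$ whenever $x\ne x'$. Every distribution $D'$ on $X$ and every $x$ then satisfy
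\begin{equation}\label{eq:sketch}
\Big|\frac1t\big\langle e(x),\E_{D'}[e]\big\rangle-D'(x)\Big|\le\theta.
\end{equation}
The test of $c$ uses the query $\mathbf 1[y\ne c(x)]$ and the $t$ queries $(1+e_j(x))/2$. Its target is the set of answer vectors of $P_{D,c}$, as $D$ ranges over the $\theta$-diffuse distributions. This set is compact and convex. Let $\tau=\min\{\alpha,\theta\}$.

Suppose that $Q$ passes the test of $c$ with slack $\tau$. Then $c$ has error at most $\tau$ on $Q$. Applying~\eqref{eq:sketch} twice shows that the marginal of $Q$ on $X$ gives each point probability at most $\theta+2\theta+2\tau\le5\theta$. Consequently, if $\List_{\gamma,\tau}(W)$ is nonempty, the marginal of $W$ is $1/(2K)$-diffuse, and every concept in the list has error at most $\tau/\gamma\le1/(10K)$ on $W$.

Draw $K$ examples from $W$ in sequence, conditioning each on having a new point. The conditioning at most doubles any probability. So each concept in the list is consistent with all $K$ examples with probability at least $4/5$. Fewer than $K$ concepts are ever consistent, and hence the list has length at most $2K$.

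Apply Proposition~\ref{prop:run}, and output any accepted concept.
\end{proof}

For $\rho\in(0,1/2]$, the $\rho$-\emph{perturbation} $\widetilde C=(\tilde c)_{c\in C}$ of a Boolean class is obtained by flipping each value $c(x)$ independently with probability $\rho$.

\begin{theorem}\label{thm:perturb}
Let $C$ be any finite Boolean class, and let $K=\lceil2\ln(2|X||C|)/\rho\rceil$. With probability at least $1-(2|X||C|)^{-K}$, its $\rho$-perturbation has the following property. For all $\gamma,\varepsilon,\delta,\alpha,\beta>0$, a single $(\varepsilon,\delta,\gamma)$-robust protocol $(\alpha,\beta)$-learns $\widetilde C$ under all $\gamma/(10K)$-diffuse distributions, with
\[
n=\poly\big(\log|X|,\log|C|,1/\rho,1/\gamma,1/\varepsilon,1/\alpha,\log(1/(\beta\delta))\big).
\]
\end{theorem}

\begin{proof}
Fix $K$ concepts and $K$ labeled examples with distinct points. After perturbation, all these concepts are consistent with all these examples with probability at most $(1-\rho)^{K^2}$. There are at most $(2|X||C|)^K$ choices. Thus $\widetilde C$ is $K$-dispersed except with probability
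\[
(2|X||C|)^Ke^{-\rho K^2}\le(2|X||C|)^{-K},
\]
and Proposition~\ref{prop:dispersed} applies.
\end{proof}

Perturbation does not help pan-private learners.

\begin{corollary}\label{cor:parity}
Fix $\rho\in(0,1/2]$, $\gamma\in(0,1]$ and $\varepsilon$. With probability $1-o(1)$, the $\rho$-perturbation of the $2^d$ parity functions on $d$ bits satisfies both of the following, under the uniform distribution.
\begin{enumerate}
\item An $(\varepsilon,\delta,\gamma)$-robust protocol $(1/5,1/4)$-learns it from $\poly(d,\log(1/\delta))$ examples.
\item Every $(\varepsilon,1/(100n))$-pan-private algorithm that $(1/5,1/4)$-learns it has $n=\Omega(2^{d/2})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 follows from Theorem~\ref{thm:perturb}. For part 2, let $m=2^d$, and fix sign vectors $f\in\{\pm1\}^X$ and $g\in\{\pm1\}^C$. By orthogonality, the sum $\sum_{c,x}g(c)f(x)\tilde c(x)$ has expectation at most $m^{3/2}$. By Hoeffding's inequality, it exceeds $3m^{3/2}$ with probability at most $e^{-2m}$. Take a union bound over the $4^m$ pairs $(f,g)$, and use convexity in $f$. With probability $1-o(1)$,
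\begin{equation}\label{eq:avg}
\E_{c\in C}\big|\E_x[f(x)\tilde c(x)]\big|\le3/\sqrt m\qquad\text{for all }f:X\to[-1,1].
\end{equation}

Let $U$ be uniform on labeled examples. For a query $\phi$, we have $\phi(P_{D,\tilde c})-\phi(U)=\E_x[f(x)\tilde c(x)]$, where $f(x)=(\phi(x,1)-\phi(x,-1))/2$. By Proposition~\ref{prop:pan}, the outputs of a pan-private learner on $P_{D,\tilde c}^n$ and on $U^n$ have distance at most $3n/\sqrt m+0.02$, on average over $c$.

By~\eqref{eq:avg} and Markov's inequality, a fixed hypothesis has error at most $1/5$ for at most a $5/\sqrt m$ fraction of the concepts. The output on $U^n$ is independent of $c$. Hence $3/4\le(3n+5)/\sqrt m+0.02$.
\end{proof}

\subsection{An efficient learner for polynomials}

Let $\F=\F_q$, where $q$ is a power of two. The concepts are the polynomials $c:\F\to\F$ of degree less than $K$, and the distribution is uniform. Let $E_0=\F^{K+1}$, and encode an example $(x,y)$ by
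\[
w(x,y)=(1,x,\dots,x^{K-1},y)\in E_0.
\]
Any $K$ examples with distinct points give linearly independent vectors. If they are labeled by $c$, they span a hyperplane that determines $c$. The protocol reveals the span of a random subsample, unless two of its points fall in the same bucket.

For a sufficiently large absolute constant $c_2$, set
\[
r=\left\lceil\frac{c_2(K+\ln(1/\delta))}\gamma\right\rceil,\qquad
B=2^{\lceil\log_2(10r^2)\rceil},\qquad
\mu=\frac1{40B},\qquad
p=\frac{\varepsilon\gamma\mu}{16},\qquad
n=\lceil r/p\rceil.
\]
Assume that $q\ge B$, and fix a map $g:\F\to[B]$ that returns the first $\log_2B$ bits. We work in $E_0\oplus E_1\oplus\dots\oplus E_B$, where $E_1,\dots,E_B$ have dimension $K+1+\lceil\log_2(16/\delta)\rceil$.

An \emph{item} is a pair $(b,J)$, where $b\in[B]$ is a bucket and $J\subseteq E_0$ is a subspace. Its \emph{encoding} is the subspace $J+\{e+Te:e\in E_b\}$, for a fresh uniformly random linear map $T:E_b\to E_0$.

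\begin{algorithm}[ht]
\LinesNumbered
\caption{LearnPoly, a robust shuffle learner for polynomials\label{alg:poly}}
\KwIn{User $i$ holds $(x_i,y_i)\in\F^2$.}
With probability $p$, user $i$ creates the \emph{real} item $\big(g(x_i),\mathrm{span}\{w(x_i,y_i)\}\big)$.

For each $b\in[B]$ and each $J\in\{\{0\},E_0\}$, user $i$ independently creates the \emph{decoy} item $(b,J)$ with probability $\mu/n$.

User $i$ lets $V_i$ be the sum of the encodings of its items.

The users compute $V=\sum_iV_i$ by Proposition~\ref{prop:span}, with error $\delta/16$.

\Return{the polynomial whose hyperplane is $V\cap E_0$, if there is one, and otherwise $0$}
\end{algorithm}

\begin{theorem}\label{thm:poly}
LearnPoly is $(\varepsilon,\delta,\gamma)$-robust and recovers the target polynomial with probability at least $3/4$. It uses
\[
n=O\left(\frac{(K+\log(1/\delta))^3}{\varepsilon\gamma^4}\right)
\]
uniform examples and runs in time $\poly(n,\log q)$. For $K\ge2$, every $(\varepsilon,1/(100n))$-pan-private algorithm that $(1/5,1/4)$-learns this class has $n=\Omega(\sqrt q)$.
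\end{theorem}

\begin{proof}
Define the \emph{summary} of a collection of items to be the pair $(O,V_0)$, where $O$ is the set of buckets used. The space $V_0$ is $E_0$ if some bucket is used twice, and otherwise it is the sum of the items' subspaces $J$.

If no bucket is repeated, the encodings sum to $V_0$ plus the graphs of independent uniform maps on the spaces $E_b$, $b\in O$. This sum meets $E_0$ in $V_0$. If a bucket is repeated, with maps $T$ and $T'$, then the sum contains the image of $T-T'$. This image is $E_0$ except with probability $\delta/16$, and the sum is then $E_0+\sum_{b\in O}E_b$. Therefore $\View_H$ reveals only the summary of the items of $H$, with error $\delta/8$.

\emph{Accuracy.} The probability that any decoy is created is at most $2B\mu=0.05$. Two real items share a bucket with probability at most $(np)^2/(2B)\le0.06$. By a Chernoff bound, there are at least $K$ real items except with probability $\delta/2$. Outside these events, and if $V$ is recovered correctly, $V\cap E_0$ is the hyperplane of the target. The total failure probability is below $1/4$.

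\emph{Privacy.} Fix $H$ with $|H|\ge\gamma n$, a user $i\in H$, and the inputs of the other users. By the choice of $c_2$, the users in $H\setminus\{i\}$ create at least $K$ real items except with probability $\delta/2$. Condition on their real items, and suppose that there are at least $K$. It suffices to show that the summary is then $(\varepsilon,0)$-differentially private in the input of user $i$.

Let $V_0^*$ be the space in the summary of these items. Either two of them share a bucket or their points are distinct. In both cases, $V_0^*$ has codimension at most one in $E_0$. Hence the real item of user $i$ affects the summary exactly as a decoy would. This decoy is $j=(g(x_i),\{0\})$ if $w(x_i,y_i)\in V_0^*$, and $j=(g(x_i),E_0)$ otherwise.

The summary depends on the $2B$ decoy counts only through their values truncated at $2$. These counts are independent binomial variables with a common mean $\mu'\in[\gamma\mu,\mu]$. Each such count $N$ satisfies
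\[
\frac{\Pr[N=0]}{\Pr[N=1]}\le\frac1{\mu'},
\qquad
\frac{\Pr[N\ge1]}{\Pr[N\ge2]}\le\frac{\mu'}{(\mu')^2/8}=\frac8{\mu'}.
\]
Let $\nu$ be the distribution of the truncated counts, and let $\nu_j$ be their distribution after one more decoy $j$ is added. Then $\nu_j\le(8/\mu')\nu$ pointwise. For every input of user $i$, the summary is the same function of a draw from $(1-p)\nu+p\nu_j$, for some $j$, and
\[
(1-p)\nu\ \le\ (1-p)\nu+p\nu_j\ \le\ (1+\varepsilon/2)\nu.
\]
Since $(1+\varepsilon/2)/(1-p)\le e^\varepsilon$, privacy follows.

\emph{The pan-private lower bound.} Let $U$ be uniform on $\F^2$, and let $c$ be a uniformly random polynomial of degree at most one. Its values are uniform and pairwise independent, so $\E_c|\phi(P_{D,c})-\phi(U)|\le1/(2\sqrt q)$ for every query $\phi$. Two distinct such polynomials agree on at most one point. A hypothesis can therefore have error at most $1/5$ for only one of them. Proposition~\ref{prop:pan} now gives $3/4\le q^{-2}+n/\sqrt q+0.02$.
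\end{proof}

\end{document}
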